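# Finding a Hidden Edge Is a Coloring Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An independent set query reveals whether a chosen set of vertices spans an edge of a hidden $n$-vertex graph. Kupfer and Nisan determined, up to polylogarithmic factors, how many non-adaptive queries it takes to find one edge in general graphs, stars, cliques and matchings. We ask which property of a family of graphs sets this number.

For every family closed under induced subgraphs, we show that the randomized complexity is within a factor $O(\log^3 n)$ of the fractional chromatic number of a graph defined on the stars of the family. The exponent 3 is optimal. In particular, finding an edge in an unknown subgraph of a known graph $\Gamma$ takes $\tilde\Theta(\chi(\Gamma))$ queries.

We also determine the deterministic complexity of every family closed under subgraphs and relabeling. It is $\tilde\Theta(m+\min\{\Delta^2,n\})$, where $m$ is the largest number of edges and $\Delta$ is the largest degree in the family.

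## 1 Introduction

Suppose that you are shown a graph $\Gamma$ on $n$ vertices, called the *host*, and are told that a hidden graph $G$ is one of its subgraphs. You submit a list of vertex sets, all at once, and learn which of them span an edge of $G$. You must then name one edge of $G$. How long does the list have to be?

Kupfer and Nisan [17] studied the complete host. There a deterministic algorithm needs $\binom n2$ queries, and a randomized one needs $\tilde\Theta(n)$. They also found that different promises about $G$ have very different value. If $G$ is a clique or a matching, polylogarithmically many random queries suffice. If $G$ is a star, the randomized problem is essentially as hard as with no promise at all.

We look for the rule behind these examples. For a host, the deciding parameter turns out to be the chromatic number. A similar answer holds for every promise that is preserved under taking induced subgraphs.

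### 1.1 Warmup

To see why colorings help, assume that $G$ is a star with unknown center $v$ and unknown set of leaves $L$. It is enough to produce a set that spans exactly one edge, since $O(\log n)$ non-adaptive queries inside that set identify the edge. A random set $T$ of the right size contains exactly one leaf. However, when $L$ is large, $T$ is small and is unlikely to contain $v$.

Now color $\Gamma$ properly with $\chi$ colors. The class of $v$ contains no leaf, so its union with $T$ spans exactly one edge. Trying all classes and all scales of $T$ costs $\tilde O(\chi)$ queries.

We will show that this idea handles every hidden graph. We will also show that it cannot be avoided: the queries of any successful algorithm can be turned into a coloring.

### 1.2 Our Results

Let $R(\mathcal G)$ and $D(\mathcal G)$ be the randomized and deterministic non-adaptive complexities of finding an edge in a graph from the family $\mathcal G$. A family is *hereditary* if it is closed under taking induced subgraphs, *monotone* if it is closed under deleting edges, and *symmetric* if it is closed under relabeling the vertices.

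The *conflict graph* $\Sigma(\mathcal G)$ has a vertex for each star in $\mathcal G$. Two stars are adjacent if the center of one is a leaf of the other. Let $\sigma(\mathcal G)$ be the fractional chromatic number of $\Sigma(\mathcal G)$.

**Theorem 1.** *Every hereditary family $\mathcal G$ satisfies*
$$\sigma(\mathcal G)/18\ \le\ R(\mathcal G)\ \le\ O(\sigma(\mathcal G)\log^3 n).$$

The theorem needs no symmetry. We evaluate it in four cases.

**Theorem 2.**

- *(a) For the subgraphs of a host $\Gamma$ we have $\sigma=\chi_f(\Gamma)$, and hence $R=\tilde\Theta(\chi(\Gamma))$.*
- *(b) For the subgraphs of $K_{n/2,n/2}$ we have $\sigma=2$ and $R=\Omega(\log^3 n/(\log\log n)^2)$. Thus the exponent 3 in Theorem 1 cannot be lowered.*
- *(c) For a symmetric hereditary family whose largest star has $s$ leaves, $R=\tilde\Theta(s)$.*
- *(d) Fix $\kappa>2$. For the subgraphs with at most $d$ edges of a vector $\kappa$-colorable host, $R=\tilde O(d^{1-2/\kappa})$. There are such hosts on which $R=\tilde\Theta(d^{1-2/\kappa})$ for all $d\le\exp\big((\tfrac14\log n)^{1/3}\big)$.*

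Part (c) shows that cliques and matchings are easy for a common reason, which also applies to line graphs, unit disk graphs and all claw-free graphs. Part (b) also determines the non-adaptive cost of finding an edge with *bipartite* independent set queries: it is $\log^{3-o(1)}n$.

Our last result concerns deterministic algorithms.

**Theorem 3.** *Let $\mathcal G$ be monotone and symmetric. Let $m$ be the largest number of edges and $\Delta$ the largest degree of a graph in $\mathcal G$. Then*
$$D(\mathcal G)=\tilde\Theta\big(m+\min\{\Delta^2,n\}\big).$$

The main step is an algorithm with $O((n+m)\log^4 n)$ queries for all graphs with at most $m$ edges. For comparison, derandomizing the algorithm of [17] by a union bound gives $\tilde O(nm)$ queries, and learning the whole graph takes $O(m^3\log n)$ queries (see [1]). Up to logarithms, the true cost grows quadratically until $m=\sqrt n$, stays flat until $m=n$, and then grows linearly.

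| Family | Deterministic | Randomized |
|---|---|---|
| Subgraphs of $\Gamma$ | number of edges of $\Gamma$ [15] | $\tilde\Theta(\chi(\Gamma))$ |
| Monotone and symmetric | $\tilde\Theta(m+\min\{\Delta^2,n\})$ | $\tilde\Theta(\Delta)$ |
| At most $m\le\binom n2$ edges | $\tilde\Theta(\min\{m^2,n+m\})$ | $\tilde\Theta(\min\{m,n\})$ |
| No subgraph $H$, where $H$ has a cycle | $\tilde\Theta(\mathrm{ex}(n,H))$ | $\tilde\Theta(n)$ |

*Table 1: Some consequences of our results. Here $\mathrm{ex}(n,H)$ is the Turán number.*

### 1.3 Paper's Structure

Section 2 reviews earlier work, and Section 3 fixes the definitions. Sections 4, 5 and 6 prove Theorems 1, 2 and 3, respectively. Section 7 lists open problems. Two routine constructions are deferred to the appendix.

## 2 Context and Related Work

### 2.1 Query Models and Tasks

- **Finding one edge.** The closest work is [17]. It proves the randomized bounds $O(n\log^3 n)$ and $\Omega(n/\log^2 n)$ for general graphs, and treats several special families by separate arguments. We know of no earlier characterization that covers all hosts or all hereditary families.
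- **Arbitrary disjunctions.** If any subset of $N$ bits may be queried, finding a 1 non-adaptively takes $N$ deterministic queries [15] and $\Theta(\log^2 N)$ randomized ones [8, 16]. Trade-offs with the number of rounds appear in [6].
- **Bipartite queries.** A bipartite independent set (BIS) query asks whether an edge joins two given disjoint sets [7]. Addanki, McGregor and Musco [2] solve the harder task of sampling a nearly uniform edge with $\log^{6+o(1)}n$ non-adaptive BIS queries. For finding an edge, the best earlier lower bound we know is the $\Omega(\log^2 n)$ inherited from [16].
- **Known hosts and learning.** Searching for the defective edges of a known graph has been studied adaptively [3, 12], and non-adaptively when they form one copy of a given graph [13]. These works, like those on learning hidden graphs [1, 4, 5], recover all the hidden edges.

### 2.2 Techniques

Isolating a witness by random restriction goes back to Valiant and Vazirani [21]. Adaptive algorithms have used known independent sets to imitate bipartite queries [5, 7]. The counting of pivotal vertices in Lemma 1 is the identity behind the Shapley–Shubik index [20]. Lemma 3 builds on the star with random leaves from the lower bound of [17]. Other borrowed tools are credited where they are used.

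## 3 Model and Preliminaries

All hidden graphs have the same vertex set $V$, with $|V|=n\ge2$, and we identify a graph with its set of edges. For $U\subseteq V$, the graph $G[U]$ consists of the edges of $G$ inside $U$, with all other vertices left isolated. Thus $\mathcal G$ is hereditary if $G[U]\in\mathcal G$ for all $G\in\mathcal G$ and $U\subseteq V$. Every family is assumed to contain a nonempty graph.

An *independent set query* is a set $S\subseteq V$. It is *positive* if $G[S]\ne\emptyset$. A non-adaptive algorithm chooses all its queries before seeing any answer. It is *correct* on $G$ if it outputs an edge of $G$, or outputs "empty" when $G=\emptyset$.

We let $D(\mathcal G)$ be the least number of queries of a deterministic algorithm that is correct on all of $\mathcal G$. We let $R(\mathcal G)$ be the least worst-case number of queries of a randomized algorithm that is correct on each $G\in\mathcal G$ with probability at least $2/3$. For hereditary families, both are at least 1.

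**Definition 1.** A *star* is a pair $(v,L)$ with $\emptyset\neq L\subseteq V\setminus\{v\}$. It belongs to $\mathcal G$ if the graph $\{\{v,u\}:u\in L\}$ does, so a single edge gives two stars. A set $S$ *separates* $(v,L)$ if $v\in S$ and $S\cap L=\emptyset$. A set $S$ *isolates an edge* of $G$ if $|G[S]|=1$.

The fractional chromatic number $\chi_f(H)$ is the least $t$ for which some random independent set of $H$ contains each vertex with probability at least $1/t$. If $H$ has $n$ vertices, then $\chi_f(H)\le\chi(H)\le(1+\ln n)\chi_f(H)$ [18].

The stars separated by a given set are independent in $\Sigma(\mathcal G)$. Conversely, the stars in an independent set of $\Sigma(\mathcal G)$ are all separated by the set of their centers. We therefore work with the following description.

**Observation.** *$\sigma(\mathcal G)$ is the least $t$ for which some random set separates each star of $\mathcal G$ with probability at least $1/t$.*

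The distribution $\mathcal U_p(A)$ keeps each element of $A$ independently with probability $p$. We write $h=1+\frac12+\dots+\frac1n$. The function $\log$ has base 2, and a tilde hides factors polylogarithmic in $n$.

## 4 Finding an Edge in a Hereditary Family

### 4.1 Finding an isolated edge

We recall the single-edge test of Kupfer and Nisan.

**Proposition 1 ([17]).** *For every $W\subseteq V$ there are $O(\log n)$ non-adaptive queries that decide whether $W$ isolates an edge, and identify the edge if it does.*

*Proof.* Take a collection of $O(\log n)$ sets, including $V$, such that for all distinct $a,b,c$ some set contains $a$ and $b$ but not $c$. By a union bound, $\lceil24\ln n\rceil$ uniformly random sets have this property with positive probability. Query the intersection of $W$ with each set.

If $G[W]$ is empty, no query is positive. If it is a single edge, the intersection of the positive queries is that edge. If it has two edges, this intersection lies inside both of them, so it has at most one vertex. ∎

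### 4.2 Upper Bound

**Definition 2.** A *harmonic set* is drawn by choosing $k\in\{1,\dots,n\}$ with probability $1/(kh)$, and then a uniformly random $k$-element subset of $V$.

A harmonic set has a good chance of reducing any graph to a star.

**Lemma 1.** *Let $U$ be a harmonic set.*

1. *For every nonempty $L\subseteq V$, we have $\Pr[|U\cap L|=1]=1/h$. Given this event, the common vertex is uniform in $L$.*
2. *For every nonempty graph $G$, the graph $G[U]$ is a star with probability at least $1/(2h)$.*

*Proof.* Let $\mathcal A$ be a collection of sets that is closed under supersets, with $V\in\mathcal A$ and $\emptyset\notin\mathcal A$. Call $v$ *pivotal* for a set $P$ if $P\in\mathcal A$ and $P\setminus\{v\}\notin\mathcal A$. Let $\pi(P)$ be the number of pivotal vertices.

Order $V$ uniformly at random, and let $P_k$ be the set of the first $k$ vertices. There is exactly one $k$ for which the $k$th vertex is pivotal for $P_k$. Given $P_k$, the $k$th vertex is uniform in $P_k$. Hence
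$$1=\sum_{k=1}^n\frac{\mathbb E[\pi(P_k)]}{k}=h\cdot\mathbb E[\pi(U)].$$

For the first claim, let $\mathcal A$ consist of the sets that meet $L$. Then $\pi(U)$ is the indicator of $|U\cap L|=1$, and uniformity follows by symmetry.

For the second, let $\mathcal A$ consist of the sets that span an edge. Then $v$ is pivotal exactly when $G[U]$ is a star with center $v$. A star has at most two centers. ∎

**Lemma 2.** *If $\mathcal G$ is hereditary, then $R(\mathcal G)=O(\sigma(\mathcal G)\log^3 n)$.*

*Proof.* Write $\sigma=\sigma(\mathcal G)$. Draw independently two harmonic sets $U,T$, and a set $S$ that separates each star of $\mathcal G$ with probability at least $1/\sigma$. Let
$$W=U\cap(S\cup T).$$

Fix a nonempty $G\in\mathcal G$. With probability at least $1/(2h)$, the graph $G[U]$ is a star $(v,L)$, which belongs to $\mathcal G$ by heredity. Condition on such a $U$. With probability at least $1/(\sigma h)$, the set $S$ separates $(v,L)$ and $|T\cap L|=1$. Then $W$ is a subset of $U$ containing $v$ and exactly one leaf, so it isolates an edge.

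Thus $W$ isolates an edge with probability at least $1/(2\sigma h^2)$. The algorithm applies Proposition 1 to $\lceil4\sigma h^2\rceil$ independent copies of $W$, and queries $V$ to detect the empty graph. It fails with probability at most $e^{-2}$. ∎

### 4.3 Lower Bound

We now extract a fractional coloring from an arbitrary algorithm.

**Lemma 3.** *Let $\mathcal G$ be hereditary. Let $S_1,\dots,S_q$ be the random queries of an algorithm that is correct on each graph of $\mathcal G$ with probability at least $2/3$. Put $S_0=V$, and draw $X\sim\mathcal U_{1/3}(V)$ independently. Then each star of $\mathcal G$ is separated by one of the sets $S_0\cap X,\dots,S_q\cap X$ with probability at least $1/9$.*

*Proof.* Fix a star $(v,L)$ of $\mathcal G$. Run the algorithm on the graph $G_X=\{\{v,u\}:u\in L\cap X\}$, which belongs to $\mathcal G$ by heredity. Let $\mathcal B$ be the event that some $S_i$, with $0\le i\le q$, contains $v$ and misses $L\cap X$.

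If $\mathcal B$ fails, then $G_X$ is nonempty, and a query is positive exactly when it contains $v$. Let $f$ be the output of the algorithm on this particular vector of answers. It depends only on $v$ and the algorithm's coins, so it is independent of $X$. Hence $f$ is an edge of $G_X$ with probability at most $1/3$. It follows that
$$\tfrac23\le\Pr[\text{the algorithm is correct}]\le\Pr[\mathcal B]+\tfrac13 .$$

The event $\mathcal B$ is independent of the event $v\in X$, since $v\notin L$. So both occur with probability at least $1/9$. When they do, some $S_i\cap X$ separates $(v,L)$. ∎

For a uniformly random $i$, the set $S_i\cap X$ therefore separates each star with probability at least $1/(9(q+1))$. Thus $\sigma(\mathcal G)\le9(q+1)\le18q$. Together with Lemma 2, this proves Theorem 1.

## 5 Finding an Edge in Special Cases

The four subsections prove the four parts of Theorem 2.

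### 5.1 Subgraphs of a Known Host

**Lemma 4.** *For the family of all subgraphs of $\Gamma$, we have $\sigma=\chi_f(\Gamma)$.*

*Proof.* An independent set of $\Gamma$ separates every star of the family whose center it contains. Hence $\sigma\le\chi_f(\Gamma)$.

For the converse, let $I(S)$ consist of the isolated vertices of $\Gamma$ and the vertices of $S$ with no $\Gamma$-neighbor in $S$. This set is independent. It contains a non-isolated vertex $v$ whenever $S$ separates the star formed by all edges of $\Gamma$ at $v$. Applying $I$ to an optimal random separating set gives $\chi_f(\Gamma)\le\sigma$. ∎

Both directions are efficient. A coloring gives the queries of Lemma 2. Conversely, run any $q$-query algorithm $O(\log n)$ times and collect the sets $I(S_i\cap X)$ from Lemma 3. With high probability they cover $V$, and so they give a proper coloring with $O(q\log n)$ colors.

For every $\varepsilon>0$, it is NP-hard to approximate $\chi(\Gamma)$ within a factor $n^{1-\varepsilon}$ [22]. The same therefore holds for the randomized query complexity of a given host.

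### 5.2 Complete Bipartite Hosts

The three logarithms in Lemma 2 pay for the scale of $U$, the scale of $T$, and the name of the edge. We show that all three are essentially necessary.

**Lemma 5.** *Finding an edge in a subgraph of $K_{N,N}$ requires $\Omega(\log^3N/(\log\log N)^2)$ randomized non-adaptive queries.*

*Proof.* Let $V_1,V_2$ be the two sides, and let $N$ be large. Put
$$\ell=\log N,\qquad \phi=\ell^{-7},\qquad \lambda=\ell^{9},\qquad p_i=N^{-1/2}\lambda^{-2i}.$$
Let $K$ be the number of integers $i\ge0$ with $p_iN\ge\lambda$. Then $K=\Theta(\ell/\log\ell)$.

Choose $i,j$ independently and uniformly from $\{0,\dots,K-1\}$. Draw $A\sim\mathcal U_{p_i}(V_1)$ and $B\sim\mathcal U_{p_j}(V_2)$. Let $G$ contain each pair in $A\times B$ independently with probability $\phi$. Since $\phi\lambda=\ell^2$, the graph $G$ is nonempty with probability $1-o(1)$.

By averaging, it suffices to show that a deterministic algorithm with $1\le q\le K^2\ell/16$ queries outputs an edge of $G$ with probability at most $1/4+o(1)$. Note that $q\le\ell^3$.

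*Few queries match both scales.* For a query $S$, put $\alpha=p_i|S\cap V_1|$ and $\beta=p_j|S\cap V_2|$. Call $S$ *critical* if both $\alpha$ and $\beta$ lie in the open interval $(1/\lambda,\lambda)$. Each query is critical for at most one pair $(i,j)$. By Markov's inequality, with probability at least $3/4$ there are at most $\ell/4$ critical queries. Fix such a pair $(i,j)$.

*The other answers can be predicted from $A$ and $B$.* Predict that a non-critical query $S$ is positive exactly when it meets both $A$ and $B$.

- If $\alpha\le1/\lambda$, the prediction can be wrong only if $S$ meets $A$. This has probability at most $1/\lambda$.
- If $\alpha\ge\lambda$, it can be wrong only if $S\cap B$ is nonempty and its first vertex has no neighbor in $S$. This has probability at most $(1-p_i\phi)^{|S\cap V_1|}\le e^{-\ell^2}$.

The two cases for $\beta$ are symmetric. So all the predictions are right with probability $1-o(1)$.

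*The predicted answers leave few useful outputs.* Let $z$ be any vector of answers to the non-critical queries. There are at most $2^{\ell/4}=N^{1/4}$ ways to complete it with answers to the critical ones. Let $P_z$ be the set of endpoints of the pairs that the algorithm outputs on these completions. Then $|P_z|\le2N^{1/4}$, and $P_z$ does not depend on $A$ or $B$.

The vertices lie in $A\cup B$ independently, each with probability at most $N^{-1/2}$. A union bound over $z$ gives
$$\Pr\big[\,|P_z\cap(A\cup B)|\ge q\text{ for some }z\,\big]\le2^q\big(2N^{1/4}\cdot N^{-1/2}\big)^q=o(1).$$
Fix $A,B$ outside this event. They determine the predicted vector $z^*$, while the edges between them are still random. Hence $P_{z^*}$ spans an edge of $G$ with probability at most $\phi q^2\le1/\ell$.

If the predictions are right and $P_{z^*}$ spans no edge, the algorithm does not output an edge of $G$. ∎

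**Corollary 1.** *The randomized non-adaptive complexity of finding an edge in a general graph with BIS queries is $O(\log^3n)$ and $\Omega(\log^3 n/(\log\log n)^2)$.*

*Proof.* On a bipartite graph with sides $V_1,V_2$, the BIS query $(S,T)$ is the disjunction of the independent set queries $(S\cap V_1)\cup(T\cap V_2)$ and $(T\cap V_1)\cup(S\cap V_2)$. So Lemma 5 gives the lower bound.

For the upper bound, a random bipartition cuts a given edge with probability $1/2$. An independent set query to the graph of cut edges is a BIS query to $G$. Apply Lemma 2 to a constant number of random bipartitions. ∎

### 5.3 Symmetric Families

**Lemma 6.** *If $\mathcal G$ is symmetric and hereditary, and its largest star has $s$ leaves, then $s+1\le\sigma(\mathcal G)\le e(s+1)$.*

*Proof.* Fix a set $Z$ of $s+1$ vertices. By symmetry, the stars $(v,Z\setminus\{v\})$ with $v\in Z$ all belong to $\mathcal G$, and they form a clique in $\Sigma(\mathcal G)$. On the other hand, a sample from $\mathcal U_{1/(s+1)}(V)$ separates any star with at most $s$ leaves with probability at least
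$$\frac1{s+1}\Big(1-\frac1{s+1}\Big)^s\ge\frac1{e(s+1)}.\qquad∎$$

### 5.4 Sparse Subgraphs of a Known Host

Let $\mathcal G(\Gamma,d)$ consist of the subgraphs of $\Gamma$ with at most $d$ edges. The constructions above give $\sigma=O(\min\{d,\chi_f(\Gamma)\})$. The true value can be a fractional power of $d$.

A graph is *vector $\kappa$-colorable* if its vertices can be assigned unit vectors $x_v$ with $\langle x_u,x_v\rangle\le-1/(\kappa-1)$ on every edge. Fix $\kappa>2$, and put
$$\rho=\frac1{\kappa-1},\qquad \gamma=\frac{1-\rho}{1+\rho}=1-\frac2\kappa .$$
The upper bound uses the rounding of Karger, Motwani and Sudan [14].

**Lemma 7.** *If $\Gamma$ is vector $\kappa$-colorable, then $\sigma(\mathcal G(\Gamma,d))=O\big(d^\gamma\sqrt{\log(2d)}\big)$.*

*Proof.* Let $g$ be a standard Gaussian vector, let $t=\sqrt{2\gamma\ln(2d)}$, and let $S=\{v:\langle g,x_v\rangle\ge t\}$. Consider an edge $\{u,v\}$ with $\langle x_u,x_v\rangle=-r$, where $r\ge\rho$. We can write
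$$\langle g,x_u\rangle=-r\langle g,x_v\rangle+\sqrt{1-r^2}\,Z,$$
where $Z$ is standard normal and independent of $\langle g,x_v\rangle$. If $u,v\in S$, then $r<1$ and $Z\ge t\sqrt{(1+r)/(1-r)}\ge t/\sqrt\gamma$. Therefore
$$\Pr[u\in S\mid v\in S]\le e^{-t^2/(2\gamma)}=\frac1{2d}.$$
So $S$ separates each star of the family with probability at least $\frac12\Pr[Z\ge t]=\Omega\big(d^{-\gamma}/\sqrt{\log(2d)}\big)$. ∎

For the lower bound we use a discrete analogue of the graphs of Feige, Langberg and Schechtman [11]. Let $\Gamma_k$ have vertex set $\{-1,1\}^k$, with $x$ and $y$ adjacent when $\langle x,y\rangle\le-\rho k$. It is vector $\kappa$-colorable, and $k=\log n$.

We need the following consequence of reverse hypercontractivity [19, Corollary 3.5], which we apply much as in Section 4 of that paper. Let $0<r<1$, and let $A,A'\subseteq\{-1,1\}^k$ both have density $\mu>0$. Choose $x$ uniformly from $A$, and flip each coordinate independently with probability $(1-r)/2$. Then the result lies in $A'$ with probability at least $\mu^{(1+r)/(1-r)}$.

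**Lemma 8.** *If $d$ is sufficiently large in terms of $\kappa$, and $4\ln^3d\le k$, then $\sigma(\mathcal G(\Gamma_k,d))=\Omega\big((d/\ln d)^\gamma\big)$.*

*Proof.* Put $\eta=1/\ln d$, $r=\rho+\eta<1$ and $\beta=(\ln d)/d$. Choose $x$ uniformly. Obtain $y$ from $-x$ by flipping each coordinate independently with probability $(1-r)/2$. By Hoeffding's inequality, $y$ fails to be adjacent to $x$ with probability at most $e^{-\eta^2k/2}\le d^{-2}$.

Draw $y_1,\dots,y_d$ in this way, independently given $x$. With probability at least $1/2$, the pair $(x,\{y_1,\dots,y_d\})$ is a star of the family.

Fix a set $S$. Let $A=\{x\in S:\Pr[y\in S\mid x]\le\beta\}$, and let $\mu$ be its density. If $\mu>0$, the cited inequality with $A'=-A$ gives
$$\beta\ge\Pr[y\in A\mid x\in A]\ge\mu^{(1+r)/(1-r)}.$$
Since $(1-r)/(1+r)\ge\gamma-2\eta$, we get $\mu\le\beta^{\gamma-2\eta}\le e^2\beta^\gamma$. Consequently
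$$\Pr[x\in S\text{ and }y_1,\dots,y_d\notin S]\le\mu+(1-\beta)^d\le e^2\beta^\gamma+1/d .$$
Averaging over an optimal random separating set $S$ gives $1/(2\sigma)\le e^2\beta^\gamma+1/d$. ∎

For bounded $d$ the lower bound in part (d) is trivial. Lemmas 4–8 and Theorem 1 now give Theorem 2.

## 6 Edge Finding Without Randomness

### 6.1 Lower Bound

The first half of the next proof is Katona's argument [15]. The second is in the spirit of Bassalygo's bound for disjunct matrices (see [10]).

**Lemma 9.** *In the setting of Theorem 3, $D(\mathcal G)\ge m$ and $D(\mathcal G)\ge\min\{\Delta^2/16,\ n/4\}$.*

*Proof.* Consider a correct algorithm with $q$ queries. Let $G\in\mathcal G$ be nonempty, and let $f$ be the edge output on $G$. The graph $G\setminus\{f\}$ is in $\mathcal G$ and must produce different answers. So some query isolates $f$ in $G$.

Start from a graph with $m$ edges, and repeatedly delete an edge that is isolated by some query. That query spans no edge afterwards, so it is never used again. Hence $q\ge m$.

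Now suppose that $q<\Delta^2/16$ and $q<n/4$. We build a star of $\mathcal G$ in which no query isolates an edge. Start with $L=\emptyset$, and call a query *open* if it contains fewer than two vertices of $L$. While some vertex outside $L$ lies in more than $\sqrt q$ open queries, add it to $L$. Each query is counted in at most two steps, so the process stops with $|L|\le2\sqrt q$.

Since $2\sqrt q+2q<n$, there is a vertex $v\notin L$ that lies in no query of size at most 2. At most $\sqrt q$ open queries contain $v$. From each of them, add to $L$ two vertices other than $v$. If $L$ is still empty, add any vertex other than $v$.

Now $1\le|L|\le4\sqrt q<\Delta$, so $(v,L)$ belongs to $\mathcal G$ by monotonicity and symmetry. Every query containing $v$ contains at least two leaves. Thus no query isolates an edge, contradicting the first paragraph. ∎

### 6.2 Upper Bound

By Proposition 1, it suffices to construct a small collection of sets that isolates an edge in every nonempty graph of the family.

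As in [5, 17], we split the vertices by degree. Given a bound $M$ on the number of edges, call a vertex *heavy* if its degree exceeds $4\sqrt M$. There are fewer than $\sqrt M/2$ heavy vertices. Call an edge *light* if it has no heavy endpoint.

**Lemma 10.** *There are $O(M\log n)$ sets that isolate an edge in every nonempty graph that has at most $M$ edges and at least as many light edges as heavy vertices.*

*Proof.* Let $A$ be the set of heavy vertices of such a graph, let $E_0$ be its set of light edges, and let $b=|E_0|$. Then $b\ge\max\{1,|A|\}$. Draw $X\sim\mathcal U_p(V)$ with $p=1/(20\sqrt M)$.

Condition on $X$ containing a given light edge. The probability that $X$ also contains a heavy vertex or a second light edge is at most
$$|A|p+8\sqrt M\,p+Mp^2\le\tfrac1{40}+\tfrac25+\tfrac1{400}<\tfrac12 .$$
Sum over the light edges. With probability at least $bp^2/2=b/(800M)$, the set $X$ avoids $A$ and contains exactly one light edge. Such a set isolates an edge.

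This event depends only on the pair $(A,E_0)$, and for each $b$ there are at most $(n+1)^b\binom n2^b\le n^{3b}$ such pairs. With $\lceil4000M\ln n\rceil$ independent samples, the probability that some pair is left uncovered is at most $\sum_{b\ge1}n^{3b}n^{-5b}<1$. ∎

The remaining graphs have a small vertex cover that consists mostly of heavy vertices. We handle them with two standard tools, proved in Appendix A. The first is a variant of the divide-and-conquer construction of [17]. The second is a variant of the selectors of [9].

**Lemma 11.** *For every $J\subseteq V$ there are $O(|J|\log n)$ subsets of $J$ that isolate an edge in every star contained in $J$.*

**Lemma 12.** *For every integer $1\le a\le n$ there is a nonempty list $\mathcal J_a$ of sets, of total size $O(n\log n)$, with the following property. If $A\subseteq C\subseteq V$, $|A|\ge a$ and $|C|\le4a$, then for at least a $1/32$ fraction of the sets $J$ in the list, $J\cap C$ is a single vertex and this vertex lies in $A$.*

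Such a set $J$ spans either a star or no edge. If it spans a star, Lemma 11 finds an edge. Otherwise $J$ can play the role of the color class in the warmup.

**Lemma 13.** *There are $O((n+m)\log^3n)$ sets that isolate an edge in every nonempty graph with at most $m$ edges.*

*Proof.* Fix a list $\mathcal J_a$ for each power of two $a\le n$. We use three collections.

- $\mathcal F_1$ is given by Lemma 10 with $M=m$.
- $\mathcal F_2$ contains the sets of Lemma 11 for every $J$ in every list. It has $O(n\log^3n)$ sets.
- $\mathcal F_3$ consists of $O(m\log^3n)$ independent samples of $J\cup T$. Here $J$ is a uniformly random member of a uniformly random list, and $T$ is an independent harmonic set.

Let $G$ be a nonempty graph with at most $m$ edges, and suppose that no set of $\mathcal F_1\cup\mathcal F_2$ isolates an edge of $G$. Let $A$ be its set of heavy vertices. By Lemma 10, $G$ has fewer than $|A|$ light edges, and in particular $A\neq\emptyset$. Adding one endpoint of each light edge to $A$ gives a vertex cover $C$ with
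$$|C|<2|A|<\sqrt m .$$

Let $a$ be the power of two with $a\le|A|<2a$, so that $|C|<4a$. Call $J\in\mathcal J_a$ *good* if $J\cap C=\{x\}$ for some $x\in A$. By Lemma 12, at least a $1/32$ fraction of the list is good. Every edge inside a good set $J$ contains its vertex $x$. If there were such an edge, $G[J]$ would be a star and $\mathcal F_2$ would isolate an edge. So every good set is independent in $G$.

Fix a good $J$, and let $L$ be the set of neighbors of $x$ outside $C$. Since $x$ is heavy, $|L|>3\sqrt m>3|C|$. Apply Lemma 1 to $L\cup C$. With probability at least $3/(4h)$, the set $T$ misses $C$ and contains exactly one vertex of $L$.

In that case $x$ is the only vertex of $C$ in $J\cup T$. It has no neighbor in $J$ and exactly one neighbor in $T$. Hence $J\cup T$ isolates an edge.

Each sample in $\mathcal F_3$ therefore isolates an edge of $G$ with probability at least
$$\frac1{1+\log n}\cdot\frac1{32}\cdot\frac3{4h}=\Omega\Big(\frac1{\log^2n}\Big).$$
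There are at most $n^{2m}$ graphs with at most $m$ edges. By a union bound, some choice of $O(m\log^3n)$ samples works for all such $G$ at once. ∎

*Proof of Theorem 3.* Lemma 9 gives the lower bound. Lemma 13 and Proposition 1 give $D(\mathcal G)=O((m+n)\log^4n)$. With $M=\max\{m,\Delta^2\}$, no graph of $\mathcal G$ has a heavy vertex. So Lemma 10 and Proposition 1 also give $D(\mathcal G)=O((m+\Delta^2)\log^2n)$. ∎

## 7 Discussion and Open Problems

Under any hereditary promise, the randomized cost of finding an edge is determined, up to logarithms, by the stars that the promise allows.

Theorem 3 can be read in the same language. For a monotone symmetric family, a collection of sets that separates every star is exactly a $\Delta$-disjunct matrix with $n$ columns. The least number of rows of such a matrix is $\tilde\Theta(\min\{\Delta^2,n\})$ [10]. For these families, then,
$$R=\tilde\Theta\big(\chi_f(\Sigma)\big)\qquad\text{and}\qquad D=\tilde\Theta\big(m+\chi(\Sigma)\big).$$

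Three questions remain open.

- What determines the deterministic complexity of families that are not symmetric, or that are hereditary but not monotone?
- Lemma 5 shows that the factor $\log^{3-o(1)}n$ is needed when $\sigma=2$. Is it needed when $\sigma$ is large, or does a bound such as $O(\sigma\log^2n+\log^3n)$ hold?
- Which parameter replaces the chromatic number for a host hypergraph? The proof of Lemma 1 still reduces to hypergraphs whose edges share a vertex, but one further sample no longer has to isolate an edge.

## A Missing Proofs

### A.1 Proof of Lemma 11

No sets are needed if $|J|\le1$. Otherwise, split $J$ into two ordered parts $J_1,J_2$ whose sizes differ by at most one. Take the collections for $J_1$ and $J_2$ recursively. Add every set that consists of one whole part and a nonempty prefix of the other. Each level of the recursion contributes at most $|J|$ sets, and there are $O(\log n)$ levels.

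Consider a star in $J$, say with center in $J_1$. If it has a leaf in $J_1$, then the collection for $J_1$ isolates an edge, by induction. Otherwise, $J_1$ together with the shortest prefix of $J_2$ that contains a leaf isolates an edge. ∎

### A.2 Proof of Lemma 12

Draw $K=\lceil640a\ln(2n+1)\rceil$ independent sets from $\mathcal U_p(V)$, where $p=1/(8a)$. For a fixed pair $(A,C)$, each set has the required intersection with probability at least $|A|p(1-|C|p)\ge1/16$. By the Chernoff bound, the probability that fewer than $K/32$ sets have it is at most $e^{-K/128}\le(2n+1)^{-5a}$.

There are at most $(2n+1)^{4a}$ pairs $(A,C)$. So the property holds for all of them with probability at least $4/5$. By Markov's inequality, the total size of the sets is at most $2Kpn=O(n\log n)$ with probability at least $1/2$. Hence some list satisfies both conditions. ∎
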